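# Minimax Recommendation Learning from Loss-Agnostic Private Logs under Imperfect Human Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted cloud holds logs of how people responded to advice. It publishes a private summary without knowing the loss by which a recommendation agent will judge those responses. This paper determines, up to logarithmic factors, the best simple regret that any such summary permits when actions lie in $\mathbb R^d$ and the loss is convex and Lipschitz. With $N$ records per recommendation, non-compliance rate at most $\bar\kappa$ and privacy level $\varepsilon$, this regret is $\bar\kappa\min\{1,(\bar\kappa N)^{-1/2}+(\bar\kappa N\varepsilon)^{-\gamma_d}\}$. The exponent $\gamma_d$ equals $1$ for $d\le3$, $4/5$ for $d=4$, and $2/d+1/(d-1)$ for $d\ge5$. The rate is attained under pure differential privacy by learning a convex potential from the logs and adapting the noise to its geometry. The lower bound also holds under approximate privacy.

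## 1. Introduction

Advisory systems for driving or energy use act through people, who may deviate from the advice. If the implemented action $a$ follows an unknown law $P(\cdot\mid r)$ under recommendation $r$, the agent must solve

$$\min_{r\in\mathcal R}J(r),\qquad J(r)=\mathbb E_{a\sim P(\cdot\mid r)}[\ell(a)].\tag{1}$$

Ma et al. (2026) learn a solution of (1) from logs protected by record-level differential privacy (RLDP). Their cloud adds Gaussian noise to sampled actions, and the agent debiases its loss afterwards. The cloud therefore never needs the loss, which may be proprietary or vary with the physical state. Their guarantee requires finitely many actions and depends on the conditioning of the Gaussian channel. Physical actions are usually continuous, and other mechanisms may be much better.

The closest results for continuous data concern synthetic datasets that serve all losses simultaneously. At a fixed privacy level, the optimal error is about $N^{-1/d}$ for Lipschitz losses (Boedihardjo et al., 2024; He et al., 2023) and $N^{-\min\{1,k/d\}}$ for losses with $k$ bounded derivatives (Ding et al., 2026). The case $k=2$ shows that no simultaneous guarantee for convex losses has an exponent above $2/d$. An agent, however, needs accuracy only for its own loss. Guarantees of this per-query type are known for kernel and distance sums (Hall et al., 2013; Backurs et al., 2024). Related work in the local model treats a known loss that is convex in the decision (Smith et al., 2017; Dagan and Feldman, 2020). This leaves the question: *what is the least regret attainable from private logs when the cloud does not know the loss?*

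This paper answers the question for convex losses in every fixed dimension. Write

$$\gamma_d=1\quad(d\le3),\qquad\gamma_4=\frac45,\qquad\gamma_d=\frac2d+\frac1{d-1}\quad(d\ge5).$$

The contributions are as follows.

1. An $\varepsilon$-RLDP release attains the regret stated in the abstract (Theorems 3 and 7). It passes the exponent $2/d$ for every $d\ge3$, without any smoothness of the loss.
2. No loss-agnostic $(\varepsilon,\delta)$-RLDP release with $\delta\le c/N$ does better, even for two recommendations (Theorem 9).
3. Two thresholds follow, up to logarithms. Withholding the loss from the cloud is costless at all privacy levels exactly when $d\le3$. At fixed $\varepsilon$, the non-private rate $N^{-1/2}$ survives exactly when $d\le6$.

## 2. Problem Setup and Preliminaries

This section fixes the model and collects facts on convex functions and privacy.

### 2.1 System Setup and Assumptions

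Let $\Omega$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal R=\{\alpha_1,\dots,\alpha_K\}\subset\Omega$. The cloud stores $N$ actions in a log $\mathcal D_i$ for each $\alpha_i$.

**Assumption 1** The records are independent, and those in $\mathcal D_i$ have law $P(\cdot\mid\alpha_i)$ on $\Omega$. A known $\bar\kappa\in(0,1]$ bounds each $P(a\ne\alpha_i\mid\alpha_i)$. The loss $\ell$ is convex and 1-Lipschitz, without loss of generality on all of $\mathbb R^d$.

A *loss-agnostic protocol* consists of a release $Y$, computed from the logs without access to $\ell$, and a decision $\hat r(Y,\ell)$. Its simple regret is $S=J(\hat r)-\min_{\mathcal R}J$. The pair $(\ell,P)$ is arbitrary, but is fixed before the records and noise are drawn. The scheme of Ma et al. has this form, with $Y$ the table of all batches that the agent could request.

Throughout, $\varepsilon\le1$ and $n=\bar\kappa N\varepsilon$. Positive constants $c,C$ depend only on $d$. The symbol $\lesssim$ hides a factor $C\log^C(2+Kn)$.

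### 2.2 Second Differences and Smoothing

Let $D_F(x,h)=F(x+h)+F(x-h)-2F(x)$. For convex $F$, this is convex, even and nonnegative in $h$. If $l$ is a supporting affine function at $x$, then $0\le(F-l)(x+h)\le D_F(x,h)$. Consequently,

$$y\pm k\in x+M\quad\Longrightarrow\quad D_F(y,k)\le2\sup_{h\in M}D_F(x,h).\tag{2}$$

If $F$ is also smooth, then

$$\max_{\|h\|\le r/2}D_F(x,h)\le Cr^{2-d}\int_{x+r\Omega}\Delta F.\tag{3}$$

To see this, take $r=1$. The Poisson integral bounds the subharmonic function $F-l$ on the half ball by $C$ times its integral over the unit sphere. There $F-l$ is at most its radial derivative, so the divergence theorem applies.

**Lemma 1** *Let $F$ be convex and $L$-Lipschitz, with $L\ge2$. There is a smooth $\psi$ with $\nabla^2\psi\succeq I$ such that $|\psi-F|\le C\log L$ and $\|\nabla\psi\|\le CL$ on $4\Omega$. The norms $|h|_x=(h^\top\nabla^2\psi(x)h)^{1/2}$ satisfy*

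$$(1-r)|h|_x\le|h|_y\le\frac{|h|_x}{1-r}\qquad\text{if }r=|y-x|_x<1.\tag{4}$$

*In particular, $|h|_x^2/4\le D_\psi(x,h)\le4|h|_x^2$ when $|h|_x\le1/2$.*

**Proof** Let $G^*$ be the convex conjugate of $F+\|\cdot\|$, and put

$$\psi(x)=\tfrac12\|x\|^2+\log\int e^{\langle y,x\rangle-G^*(y)}\,dy.$$

The integrand vanishes outside $(L+1)\Omega$ and is at most $e^{F(x)+\|x\|}$. It is at least $e^{F(x)-\|x\|}$ within distance one of a subgradient of $F$ at $x$. This gives the bounds on $4\Omega$.

The second and third directional derivatives of the logarithmic term are central moments of a log-concave law. A centred log-concave variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015). Thus $\psi$ is self-concordant, which implies (4) (Nesterov and Nemirovskii, 1994, Theorem 2.1.1). Finally, $D_\psi(x,h)=\int_{-1}^1(1-|s|)|h|_{x+sh}^2\,ds$. ∎

### 2.3 Record-Level Differential Privacy

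**Definition 1 (Dwork and Roth, 2014)** A release is $(\varepsilon,\delta)$-RLDP if its outputs $Y,Y'$ on any logs differing in one action satisfy $\Pr(Y\in E)\le e^\varepsilon\Pr(Y'\in E)+\delta$ for every event $E$. The case $\delta=0$ is called $\varepsilon$-RLDP.

The following is a form of amplification by subsampling (Balle et al., 2018).

**Lemma 2** *Apply an $(\varepsilon,\delta)$-RLDP release to $m$ independent records. Changing a mixture component of weight $q$ in the law of every record preserves the inequality of Definition 1, with parameters $(2mq\varepsilon,\ e^{2mq\varepsilon}mq\delta)$.*

**Proof** Changing one record's law changes the probability of an event from $p'=(1-q)A+qB'$ to $p=(1-q)A+qB$, where $B\le e^\varepsilon\min\{A,B'\}+\delta$. Hence $p\le(1+q(e^\varepsilon-1))p'+q\delta$. Iterate $m$ times. ∎

## 3. Loss-Agnostic Recommendation Algorithm with Privacy Preservation

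This section constructs the protocol summarised in Algorithm 1. The cloud publishes noisy counts and first moments on a family of cells, from which the agent evaluates a piecewise affine approximation of its loss. Records near a kink of the loss are the main difficulty. The cloud therefore first learns a convex potential that has kinks wherever many records could meet one.

Take $d\ge3$, since smaller dimensions embed in $\mathbb R^3$. Assume also that $n$ exceeds a large constant. Otherwise it suffices to minimise $\ell$ over $\mathcal R$, which has regret at most $4\bar\kappa$. Set

$$j_0=\Big\lceil\tfrac2d\log_2n\Big\rceil,\qquad j_1=\Big\lceil\tfrac4{d+1}\log_2n\Big\rceil,\qquad\Lambda_j=2^j,$$

$$t_j=\Big(\frac{\Lambda_j}{n^2}\Big)^{\frac1{d-1}},\qquad p_j=\frac1{\Lambda_jt_j},\qquad\eta_j=\Big(\frac{t_j\Lambda_j^{d/2+1}}{n^2}\Big)^{\frac1{d-1}}.\tag{5}$$

Here $t_j$ is a tolerance for nonlinearity, $p_j$ is the fraction of records allowed to exceed it, and $\eta_j$ is a refinement scale. For $j_0\le j\le j_1$, one has $1/n\le p_j\le1$ and $\eta_j\le C$. Also, $p_{j_0}\ge c$.

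One *run* takes a multiset $X\subset\Omega$ and a budget $\varepsilon_0\le1$, and proceeds as follows.

**Private Selection of a Potential.** Choose $b(x)=C\sqrt{1+\|x\|^2}$ with $\nabla^2b\succeq4I$ on $3\Omega$. For $x\in2\Omega$ and $\Lambda\ge1$,

$$D_b(x,h)\le1/\Lambda\quad\Longrightarrow\quad\|h\|\le\tfrac12\Lambda^{-1/2}.\tag{6}$$

Let $\mathcal C_j$ consist of all maxima of at most $Cp_jn$ affine functions with integer coefficients bounded by $C/t_j$. Put $\Theta_j=p_jn+\log(n|\mathcal C_j|)$, so that $\Theta_j\lesssim p_jn$. A candidate $F\in\mathcal C_j$ *hits* $x$, relative to a convex $\varphi$, if

$$D_\varphi(x,h)\le1<D_F(x,h/4)\quad\text{for some }h.$$

Form $X'$ by keeping each record of $X$ independently with probability $\varepsilon_0/4$. Let $H=\lceil C\log^2n\rceil$ and $\beta=H^{-1}\log(3/2)$.

For each $j_0\le j\le j_1$, start from $\varphi_j=\Lambda_jb$ and scan $\mathcal C_j$ once in a fixed order. If a candidate hits $m$ records of $X'$ relative to the current $\varphi_j$, accept it with probability

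$$q=\frac{e^{\beta m}}{e^{\beta m}+e^{2\Theta_j}}.\tag{7}$$

Each accepted candidate is added to $\varphi_j$. The scan stops early after $\lceil1/p_j\rceil$ acceptances, so $\varphi_j$ is always $C\Lambda_j$-Lipschitz. The cloud publishes the $C\log n$-Lipschitz potential

$$g=b+\sum_{j=j_0}^{j_1}\varphi_j/\Lambda_j.$$

**Adapted Tree and Noisy Moments.** For $0\le j\le j_1$, define

$$M_j(x)=\{h:D_g(x,h)\le1/\Lambda_j\}.$$

These symmetric convex bodies are analogues of Macbeath regions, hierarchies of which are used by Arya et al. (2017).

Let $\rho=c/\log n$. Choose a maximal set $Z_j\subset\Omega$ for which the bodies $z+\rho M_j(z)$ are disjoint. For $x\in\Omega$, let $\pi_j(x)\in Z_j$ be a centre whose body meets $x+\rho M_j(x)$. The parent of $z\in Z_{j+1}$ is $\pi_j(z)$. A record $x$ belongs to the leaf $\pi_{j_1}(x)$ and to all its ancestors.

For $z\in Z_j$, John's theorem gives a matrix $A_z$ with $A_z\Omega\subset M_j(z)/8\subset\sqrt dA_z\Omega$. The local coordinates at $z$ are $u=A_z^{-1}(x-z)$. Section 4 shows that the records of $z$ have $\|u\|\le1/8$.

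Each node with $j\ge j_0$ is also subdivided, in local coordinates, into the dyadic cubes meeting $\Omega/8$. Their sides are $2^{-i}$ for $i_0\le i\le\max\{i_0,\lceil\log_2(1/\eta_j)\rceil\}$, where $i_0=\lceil\log_2(24\sqrt d)\rceil$.

For every node, the cloud sums $(1,u)$ over its records. For every cube with centre $u_Q$ and side $2^{-i}$, it sums $(1,2^i(u-u_Q))$ over the node's records in that cube. All sums, including empty ones, are published with independent Laplace noise of scale $C\log^2n/\varepsilon_0$ in each coordinate.

**Loss Estimation.** Given a convex 1-Lipschitz $f$ with $|f|\le2$ on $\Omega$, the agent computes

$$\omega_z=\max_{\|u\|\le1/2}D_f(z,A_zu).$$

It descends each branch to the first level $j\ge j_0$ at which $\omega_z\le2C_1t_j\log n$, where $C_1\ge1$ is given by Lemma 4. Such a level exists, because (6) gives $\omega_z\le\Lambda_{j_1}^{-1/2}\le t_{j_1}$ at the leaves. From that node it descends through all the cubes.

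Each visited node or cube is assigned a supporting affine function of $f$ at its centre. Its *increment* is this function minus that of its predecessor, taken as zero for a root. The sum of an increment over the corresponding records is linear in the moments above. Evaluating these sums on the noisy moments and adding them gives an estimate $\hat\Sigma(f)$ of $\sum_{x\in X}f(x)$.

> **Algorithm 1: Recommendation from a private convex potential**
>
> 1. Set $\nu=\lceil C\log(Kn)\rceil$ and $\varepsilon_0=\varepsilon/(2\nu)$.
> 2. For each $i$, the cloud publishes $\nu$ independent runs on the actions in $\mathcal D_i$ that differ from $\alpha_i$.
> 3. The agent takes the median of the $\nu$ values $\hat\Sigma(\ell-\ell(\alpha_i))/N$, clips it to $[-2\bar\kappa,2\bar\kappa]$, and adds $\ell(\alpha_i)$.
> 4. It returns the recommendation with the smallest resulting value.

## 4. Privacy and Regret Analysis

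This section proves the guarantees of Algorithm 1. The required properties of the tree are checked first.

Convexity gives $M_{j+1}(x)\subset M_j(x)\subset2M_{j+1}(x)$. If $y\in x+M_j(x)/2$, then (2) and convexity give $M_j(x)/4\subset M_j(y)$. Applying this in both directions yields

$$y\in x+M_j(x)/8\quad\Longrightarrow\quad M_j(x)/4\subset M_j(y)\subset4M_j(x).\tag{8}$$

Hence $\pi_j(x)\in x+17\rho M_j(x)$. By induction from the leaves, the level-$j$ ancestor $z$ of $x$ satisfies

$$z-x\in68\rho(j_1-j+1)M_j(x)\subset M_j(x)/(256\sqrt d),$$

provided the constant in $\rho$ is small. Thus the records of $z$, and likewise its children, have local coordinates in $\Omega/8$. Moreover, $E_z=z+A_z\Omega$ lies in $x+M_j(x)$. By (2), every record $x$ of $z$ therefore satisfies

$$\omega_z\le2w_j(x),\qquad w_j(x):=\max_{h\in M_j(x)}D_f(x,h).\tag{9}$$

Comparing the volumes of the disjoint bodies $z+\rho M_j(z)$ through (8) shows that each node has at most $C$ children. It also shows that each point lies in at most $C\rho^{-d}$ of the ellipsoids $E_z$ of one level. The Lipschitz bound on $g$ gives $|Z_0|\lesssim1$.

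### 4.1 Record-Level Privacy Guarantee of Algorithm 1

The proof charges a record only for accepted candidates that hit it, as in Gupta et al. (2010). The use of subsampling to make the resulting bound two-sided is due to Ghazi et al. (2024).

**Theorem 3** *Algorithm 1 is $\varepsilon$-RLDP on all inputs.*

**Proof** Suppose that an accepted candidate hits $x$. Let $M'\subset M$ be the bodies $\{h:D_{\varphi_j}(x,h)\le1\}$ after and before acceptance. Some $h\in M$ has $h/4\notin M'$. A separating linear functional shows that $(h+M')/2\subset M$ is disjoint from $M'$. Therefore $\operatorname{vol}M\ge(1+2^{-d})\operatorname{vol}M'$.

These bodies always lie between $c\Lambda_j^{-1}\Omega$ and $\Omega$. Over all levels, at most $H$ accepted candidates thus hit $x$, for a suitable constant in $H$.

Fix a transcript of acceptances and rejections. By (7), inserting $x$ into $X'$ multiplies its probability by

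$$\mathcal L=\prod_{\text{tests hitting }x}\frac{e^{\beta\mathbf 1\{\text{accepted}\}}}{1+q(e^\beta-1)}\le e^{\beta H}=\frac32,\tag{10}$$

where $q$ is the acceptance probability without $x$. Inserting $x$ into $X$ therefore multiplies the probability by a factor in $[1-\varepsilon_0/4,\ 1+\varepsilon_0/8]$. This costs at most $\varepsilon_0/2$.

Given $g$, an insertion changes the moments by at most $C\log^2n$ in $\ell_1$ norm, so the Laplace mechanism costs another $\varepsilon_0/2$. Replacing an action amounts to at most one deletion and one insertion in each of $\nu$ runs. The total is $2\nu\varepsilon_0=\varepsilon$. ∎

### 4.2 Regret Bounds and Behavioural Insights for Algorithm 1

Fix $f$ as in Section 3. The first lemma shows that a single candidate detects all its strong kinks.

**Lemma 4** *For $j_0\le j\le j_1$, some $F\in\mathcal C_j$ has the following property. If $x\in\Omega$, $\|h\|\le\frac12\Lambda_j^{-1/2}$ and $D_F(x,h/4)\le1$, then $D_f(x,h)\le C_1t_j\log n$.*

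**Proof** Drop the index $j$ and apply Lemma 1 to $f/t$. It suffices to force $|h|_x\le1/2$, since then $D_{f/t}(x,h)\le1+C\log n$. This is automatic if $\|\nabla^2\psi(x)\|\le\Lambda$.

Let $U=\{y\in2\Omega:\|\nabla^2\psi(y)\|\ge\Lambda/2\}$. If $U$ is empty, take $F=0$. Otherwise choose a maximal disjoint family of balls $\{y:|y-z|_z\le r\}$ with centres $z\in U$, where $r$ is a small constant.

By (4), each ball has $\Delta\psi\ge\Lambda/4$ and $\int\sqrt{\det\nabla^2\psi}\ge c$. The divergence theorem and the change of variables $y\mapsto\nabla\psi(y)$ give

$$\int_{3\Omega}\Delta\psi\le C/t,\qquad\int_{3\Omega}\det\nabla^2\psi\le Ct^{-d}.$$

The balls therefore have total volume at most $C/(t\Lambda)=Cp$. By Cauchy–Schwarz and (5), their number is at most $C\sqrt p\,t^{-d/2}=Cpn$.

Let $F_0$ be the maximum of the tangent planes of $\psi$ at the centres. By maximality and (4), every $y\in U$ has $|y-z|_z\le3r$ for some centre $z$. Hence $0\le\psi-F_0\le36r^2$ on $U$.

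If $\|\nabla^2\psi(x)\|>\Lambda$ and $|k|_x=1/8$, then $x\pm k\in U$, and

$$D_{F_0}(x,k)\ge\tfrac1{256}-72r^2\ge\tfrac1{512}.$$

Multiply $F_0$ by a large constant and round its coefficients to integers. The result $F$ belongs to $\mathcal C_j$ and has $D_F(x,k)>1$ for all such $x,k$. Thus $D_F(x,h/4)\le1$ forces $|h|_x<1/2$. ∎

**Lemma 5** *If $|X|\le n/\varepsilon_0$, then for $j_0\le j\le j_1$,*

$$\mathbb E\,\#\{x\in X:w_j(x)>C_1t_j\log n\}\lesssim p_jn/\varepsilon_0.$$

**Proof** Take $F$ from Lemma 4, and let $T\subset X$ be the records it hits relative to the final $\varphi_j$. Every $h\in M_j(x)$ has $D_{\varphi_j}(x,h)\le1$. By (6) and Lemma 4, all records being counted lie in $T$.

Suppose that $|X'|\le n$. By (7), except with probability $|\mathcal C_j|e^{-\Theta_j}\le1/n$, each accepted candidate has $\beta m>\Theta_j$ and each rejected one has $\beta m<3\Theta_j$. Each acceptance then accounts for more than $2Hp_jn$ hits, out of at most $Hn$. The scan consequently does not stop early.

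If $F$ is accepted, then $T$ is empty. If it is rejected, then $|T\cap X'|\le3\Theta_j/\beta$, since later additions to $\varphi_j$ only remove hits. As $\mathbb E|X'|\le n/4$, the event $|X'|>n$ contributes at most $C$ to the expectation. Hence $\mathbb E|T\cap X'|\lesssim p_jn$.

It remains to pass from $X'$ to $X$. Fix $x$ and the rest of the subsample, and consider the process without $x$. Convexity and (10) give

$$\mathcal L^{-H}\le\prod\big(1+q(e^{\beta H}-1)\big)=\prod(1+q/2)\le2^H\prod\frac{2^{-\mathbf 1\{\text{accepted}\}}}{1-q/2},$$

with products over the tests hitting $x$. The last product is a martingale of mean one, so $\Pr(\mathcal L<1/4)\le2^{-H}$. It follows that

$$\Pr(x\in T\mid x\notin X')\le4\Pr(x\in T\mid x\in X')+2^{-H}.$$

Summing over records yields $\mathbb E|T|\le(16/\varepsilon_0)\mathbb E|T\cap X'|+2^{-H}|X|$. ∎

**Lemma 6** *For every published $g$ and $0\le j\le j_1$, one has $\sum_{z\in Z_j}\omega_z\lesssim\Lambda_j^{d/2-1}$.*

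**Proof** By mollification, assume that $f$ is smooth. Write $\Lambda=\Lambda_j$, apply Lemma 1 to $\Lambda g$, and put $W=\nabla^2\psi$.

Let $y\in2\Omega$. If $|h|_y\le1/2$, then $D_{\Lambda g}(y,h)\le C\log n$, so $h\in C\log n\,M_j(y)$. Conversely, $h\in M_j(y)$ implies $D_\psi(y,h)\le C\log n$. Since $D_\psi(y,k)\ge1/16$ when $|k|_y=1/2$, convexity gives $|h|_y\le C\log n$.

By (8), $W$ and $(A_zA_z^\top)^{-1}$ are therefore comparable on $E_z$ up to logarithmic factors. By (6), $\det W\gtrsim\Lambda^d$ on $2\Omega$. Apply (3) in local coordinates and use the overlap bound:

$$\sum_z\omega_z\lesssim\int_{2\Omega}\sqrt{\det W}\,\operatorname{tr}(W^{-1}\nabla^2f)\lesssim\Lambda^{-d/2-1}\int_{2\Omega}\det(W+\Lambda\nabla^2f).$$

The second step uses $\operatorname{tr}B\le\det(I+B)$ for $B\succeq0$. The last integral is the volume of the image of $2\Omega$ under $\nabla(\psi+\Lambda f)$, which is $\lesssim\Lambda^d$. ∎

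**Theorem 7** *If $|X|\le n/\varepsilon_0$, one run satisfies, for each $f$,*

$$\mathbb E\Big|\hat\Sigma(f)-\sum_{x\in X}f(x)\Big|\lesssim n^{1-\gamma_d}/\varepsilon_0.\tag{11}$$

*Under Assumption 1, Algorithm 1 satisfies*

$$\mathbb ES\lesssim\bar\kappa\min\big\{1,\ (\bar\kappa N)^{-1/2}+(\bar\kappa N\varepsilon)^{-\gamma_d}\big\}.\tag{12}$$

**Proof** *Cubes.* In the coordinates of a node $z$, subtract from $f$ its supporting function at $z$. The remainder lies in $[0,\omega_z]$ on $\Omega/2$, so it is $C\omega_z$-Lipschitz on $\Omega/4$.

For a cube $Q$ of side $2^{-i}$, let $\omega_Q=\max_{\|h\|\le\sqrt d2^{-i}}D_f(u_Q,h)$. The Lipschitz bound gives $\omega_Q\le C2^{-i}\omega_z$. Inequality (3) and the divergence theorem, after mollification, give $\sum_Q\omega_Q\le C2^{i(d-2)}\omega_z$. Thus, at each depth,

$$\sum_Q\omega_Q^2\le C2^{i(d-3)}\omega_z^2.\tag{13}$$

*Bias.* Without noise, the increments along a record's path telescope to the supporting function of its last cube. A record stopping at level $j$ therefore contributes error $\lesssim t_j\eta_j$. The expected number of such records is $\lesssim p_jn/\varepsilon_0$. For $j=j_0$ this holds because $p_{j_0}\ge c$. Otherwise it follows from (9) and Lemma 5 at level $j-1$. The total expected error from this source is

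$$\lesssim\frac n{\varepsilon_0}\max_{j_0\le j\le j_1}\frac{\eta_j}{\Lambda_j}.$$

*Noise.* Root increments have bounded coefficients. Any other increment is nonnegative at its own centre. It is also at most its predecessor's $\omega$ on a ball of constant radius in its own coordinates; for tree nodes this follows from (8). Its coefficients are therefore at most $C$ times that $\omega$.

Each predecessor has at most $C$ successors. All nodes have $\omega_z\le\Lambda_j^{-1/2}$, and stopping nodes have $\omega_z\lesssim t_j$. By Lemma 6, (13) and (5), the noise variance given $g$ is

$$\lesssim\varepsilon_0^{-2}\Big(\Lambda_{j_1}^{(d-3)/2}+\max_{j_0\le j\le j_1}t_j\Lambda_j^{d/2-1}\eta_j^{3-d}\Big)\lesssim\frac{n^2}{\varepsilon_0^2}\Big(n^{-8/(d+1)}+\max_{j_0\le j\le j_1}\frac{\eta_j^2}{\Lambda_j^2}\Big).$$

The ratio $\eta_j/\Lambda_j$ is geometric in $j$, so it is largest at an endpoint. Up to constants, the endpoint values are

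$$n^{-2/d-1/(d-1)}\qquad\text{and}\qquad n^{-4/(d+1)}.$$

The larger is $n^{-\gamma_d}$, which proves (11).

*Regret.* In Algorithm 1, $n/\varepsilon_0=2\nu\bar\kappa N$. By the Chernoff bound, a log has more non-compliant records than this with probability at most $2^{-\nu}$. Otherwise, Markov's inequality and (11) show that the median is within $\lesssim\bar\kappa n^{-\gamma_d}$ of the empirical mean of $\ell-\ell(\alpha_i)$, except with probability $e^{-c\nu}$.

Over all logs, the failure probability is at most $1/n$, and clipping bounds every estimation error by $4\bar\kappa$. The variables $\ell(a)-\ell(\alpha_i)$ are bounded by $2$ and have variance at most $4\bar\kappa$. Bernstein's inequality bounds the expected largest sampling error by $\lesssim\sqrt{\bar\kappa/N}$. The regret is at most twice the largest total error, giving (12). ∎

Together with the lower bound of Section 5, this has three consequences.

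1. **Cost of withholding the loss.** A cloud that knows $\ell$ can add Laplace noise to each empirical loss, at a cost of order $1/(N\varepsilon)=\bar\kappa/n$. A loss-agnostic cloud matches this exactly when $d\le3$.
2. **When privacy preserves the rate.** Since $\gamma_6=8/15$ and $\gamma_7=19/42$, sampling error dominates at fixed $\varepsilon$ and $\bar\kappa$ exactly when $d\le6$.
3. **Compliance and reuse.** Only the roughly $\bar\kappa N$ non-compliant records matter. Replacing $K$ by $KL$ in $\nu$ lets one release serve $L$ losses, such as those of different physical states, at a cost polylogarithmic in $L$. These losses must be chosen independently of the records and noise.

## 5. A Worst-Case Study with Two Recommendations

This section shows that (12) is optimal. The sign of $J(\alpha_1)-J(\alpha_2)$ is hidden in a fine correlation between the actions and the kinks of the loss. Random translation with moment matching is used in the local model by Dagan and Feldman (2020). The second instance adapts the caps of Schmidt (1975).

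### 5.1 Mathematical Modelling

The constructions use a bounded region and $C$-Lipschitz losses, so rescaling them affects only constants. Write $x=(u,z)\in\mathbb R^{d-1}\times\mathbb R$, and let $e_d$ be the last coordinate vector.

There are $k\ge n$ *sites* $(x_i,s_i)$, with $s_i=\pm1$, and a step $h>0$. The human complies with probability $1-\bar\kappa$. Otherwise the human picks a uniform site and plays $x_i+s_ihe_d$ under $\alpha_1$, or $x_i-s_ihe_d$ under $\alpha_2$. The recommendations will have equal loss, so

$$\Gamma:=J(\alpha_1)-J(\alpha_2)=\frac{\bar\kappa}k\sum_is_i\big[\ell(x_i+he_d)-\ell(x_i-he_d)\big].$$

By Lemma 2, the release is $(4,\delta')$-private under a change of one site, with $k\delta'\le CN\delta$.

A random variable $V$ determines disjoint *patches*

$$\{(u,\sigma_v(u)+hy):u\in U_v,\ |y|\le3\},$$

indexed by $v$. Given $V$, the site locations are independent and have constant density on each patch. Each patch has a uniform sign $\xi_v$, and these signs are independent of one another, of $V$ and of the locations. The loss is determined by $(V,\xi)$. For $u\in U_v$ and $|z-\sigma_v(u)|\le4h$, it equals a function independent of $\xi$ plus

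$$\lambda\big(\sigma_v(u)+h\xi_v-z\big)_+.\tag{14}$$

Fix $\chi:[-3,3]\to[-1,1]$ that is a positive constant on $[-2,2]$ and is orthogonal to all polynomials of degree below $d$. It can be obtained by correcting the moments on $(2,3]$ and rescaling. Its Fourier transform satisfies

$$|\hat\chi(\tau)|^2\le C\min\{1,|\tau|^{d-1}\}.\tag{15}$$

Call a site *active* if it is the only site in some patch. Given the locations, $V$ and $\xi$, draw the $s_i$ independently. An active site at height $y_i$ in patch $v$ has mean sign $\theta\xi_v\chi(y_i)$, and every other site has mean sign zero. Let $\mathbb P_\theta$ be the resulting law of $(Y,V,\xi)$.

**The gap.** For an active site, (14) shows that the part of $\ell(x_i+he_d)-\ell(x_i-he_d)$ that is odd in $\xi_v$ equals $-\frac12\xi_v\lambda h(2-|y_i|)_+$. Conditionally on the locations and $V$,

$$\mathbb E\Gamma=-\frac{\theta\bar\kappa\lambda h}{2k}\sum_{i\text{ active}}\chi(y_i)(2-|y_i|)_+,\qquad\operatorname{Var}\Gamma\le\frac{C\bar\kappa^2h^2}k.\tag{16}$$

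The variance bound follows by conditioning on $\xi$, since distinct active sites involve distinct signs $\xi_v$. All terms of the sum are nonnegative.

**The information.** Each $\xi_v$ influences at most one site. After averaging over $\xi$, the $s_i$ are therefore uniform and independent of one another, of the locations and of $V$. The law of $(Y,V)$ does not depend on $\theta$, so $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)=I(\xi;Y\mid V)$.

Condition also on which sites lie in which patches. The patches with their signs and sites, and the remaining sites, are then mutually independent. Conditioning on variables independent of a sign can only increase the information about that sign. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\mathbb E\sum_{i,v}\mathbf 1\{i\text{ is active in }v\}\,I_{i,v}.\tag{17}$$

Here $I_{i,v}$ is the mutual information between $\xi_v$ and $Y$ when $V$ and the other sites are frozen, $x_i$ is uniform on patch $v$, and $s_i$ follows the active rule.

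**Lemma 8** *Freeze all sites except $i$. Suppose that, in some coordinates, a family $\mathcal P$ of patches consists of fixed subsets of $C\Omega$, translated by a uniform vector $V\in[0,1]^d$. Let $\mu_v$ be the uniform probability measure on the untranslated patch, multiplied by $\chi(y)$. Then*

$$\mathbb E_V\sum_{v\in\mathcal P}I_{i,v}\le C\theta^2\sup_\zeta\sum_{v\in\mathcal P}|\hat\mu_v(\zeta)|^2+C|\mathcal P|\delta'.$$

**Proof** Let $Q$ be the law of $Y$ for one reference value of site $i$. For any other value $(x,s)$, discard the singular part of the output law and clip its $Q$-density to $[e^{-4},e^4]$. Call the result $L_Y(x,s)$. By privacy, this changes the law by at most $2\delta'$ in $L^1$.

Given $\xi_v=\pm1$, the law of $Y$ is thus within $2\delta'$ of $(A_v\pm\theta B_v)Q$, where $A_v\ge e^{-4}$ and

$$B_v=\tfrac12\int\big[L_Y(V+x,1)-L_Y(V+x,-1)\big]\,\mu_v(dx).$$

The information about a uniform sign is at most the squared Hellinger distance $\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2$ between the two output laws $Q_\pm$. The triangle inequality gives $I_{i,v}\le C\delta'+C\theta^2\int B_v^2\,dQ$.

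For fixed $Y$, all the $B_v$ are correlations of the $\mu_v$ with one bounded function, which may be restricted to a bounded set. Plancherel's identity in $V$ completes the proof. ∎

### 5.2 Hard Instances and Results

**Theorem 9** *Let $K=2$ and $\delta\le c/N$. There are recommendations $\alpha_1,\alpha_2$ such that every loss-agnostic $(\varepsilon,\delta)$-RLDP protocol has, on some instance satisfying Assumption 1,*

$$\mathbb ES\ge c\,\bar\kappa\min\big\{1,\ (\bar\kappa N)^{-1/2}+(\bar\kappa N\varepsilon)^{-\gamma_d}\big\}.$$

**Proof** *Elementary terms.* Take $\ell(u,z)=z$ and recommendations of zero loss. Let non-compliers under $\alpha_1$ play $\pm e_d$ with bias $\pm c\min\{1,(\bar\kappa N)^{-1/2}\}$, and let $\alpha_2$ always be followed. The two laws of the logs have small KL divergence, which gives the sampling term.

Next take the same loss, constant $h$, the least odd $k\ge n$, and all $x_i=0$. Let the signs other than $s_1$ cancel. Then $|\Gamma|=2h\bar\kappa/k$, and privacy forces a constant probability of guessing $s_1$ wrongly. This gives $c\bar\kappa\min\{1,1/n\}$. It remains to treat $d\ge4$ and large $n$.

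*Reduction.* Each instance below has $n\le k\le Cn$ and two properties:

- (a) The right side of (17) is at most $C\theta^2+Ck\delta'$.
- (b) With probability tending to one, at least $R$ active sites have $|y_i|\le1$, where $\lambda R/\sqrt k\to\infty$.

Draw $\theta$ uniformly from $\{\pm\theta_0\}$, with $\theta_0$ a small constant. By (a) and Pinsker's inequality, any guess of its sign from $(Y,\ell)$ fails with probability at least $1/4$. By (b), (16) and Chebyshev's inequality, with probability at least $0.9$ the gap $\Gamma$ has the sign of $-\theta$ and magnitude at least $c\bar\kappa\lambda hR/k$. The regret averaged over the construction, and hence on some instance, is at least

$$c\bar\kappa\lambda hR/k.\tag{18}$$

*Many weak kinks ($d\ge5$).* Let $k=m^d$ and $\eta=k^{-1/(d-1)}$. Take a grid of $k$ cubes of side $C/m$. In each cube, use coordinates about its centre magnified by $m$. In these coordinates, cube $v$ contains the patch

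$$V_v+\{(u,\|u\|^2+\eta y):u\in[0,1]^{d-1},\ |y|\le3\},$$

where the $V_v=(V_v',V_v'')$ are independent and uniform on $[0,1]^d$. Site $v$ is uniform on this patch.

Let $\phi\ge0$ be a fixed smooth cutoff supported inside the magnified cube and equal to one within distance one of every possible patch. Define $\ell$ as $\|x\|^2$, in the original coordinates, plus the following term in each cube:

$$c\,m^{-2}\phi(u,z)\big(\|u-V_v'\|^2+V_v''+\eta\xi_v-z\big)_+.$$

For small $c$, the loss is a maximum of two convex functions in each cube and equals $\|x\|^2$ near the boundaries. It is therefore convex. It has the form (14) with $\lambda=c/m$ and $h=\eta/m$. Choose $\alpha_1,\alpha_2$ outside the grid and of equal norm.

Every site is active, so (b) holds with $R=k/4$. The Fresnel bound $|\int_0^1e^{\mathrm i(wu+\tau u^2)}du|\le C|\tau|^{-1/2}$ and (15) give

$$|\hat\mu_v(w,\tau)|^2\le C|\hat\chi(\eta\tau)|^2|\tau|^{-(d-1)}\le C\eta^{d-1}=C/k.$$

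The other sites are independent of $V_v$. Applying Lemma 8 to each patch separately and summing proves (a). The bound (18) is $c\bar\kappa m^{-2}\eta\ge c\bar\kappa n^{-2/d-1/(d-1)}$.

*One strong kink ($d=4$).* Let $k=m^{d+1}$ and $h=1/(4m^2)$. For $v\in\{1,\dots,m\}^{d-1}$, put

$$\sigma_v(u)=\|u\|^2-\|u-v/m\|^2,\qquad U_v=\{u:\|u-v/m\|_\infty\le1/(4m)\}.$$

Each $\sigma_v$ is affine. Translate all patches by a single uniform $V\in[0,1]^d$, and define the convex loss

$$\ell\big(V+(u,z)\big)=\Big(\max_v\{\sigma_v(u)+h\xi_v\}-z\Big)_+.$$

On $U_v$, the function $\sigma_v$ exceeds all the others by at least $2h$. Thus (14) holds with $\lambda=1$. Place $\alpha_1,\alpha_2$ high enough that their loss is zero.

Draw the site locations uniformly, independently of $V$, from a fixed box containing all possible patches. Each patch has probability of order $1/k$. The number of active sites with $|y_i|\le1$ therefore has mean at least $cm^{d-1}$. Resampling one location changes this number by at most two, and does so with probability at most $Cm^{d-1}/k$. By the Efron–Stein inequality, its variance is at most $Cm^{d-1}$. Hence (b) holds with $R=cm^{d-1}$, because $d>3$.

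With $\operatorname{sinc}s=(\sin s)/s$,

$$|\hat\mu_v(w,\tau)|=\tfrac16|\hat\chi(h\tau)|\prod_{l=1}^{d-1}\Big|\operatorname{sinc}\Big(\frac{w_l}{4m}+2h\tau v_l\Big)\Big|.$$

Summing over each $v_l$ and using (15) gives

$$\sum_v|\hat\mu_v(w,\tau)|^2\le C|\hat\chi(h\tau)|^2\big(1+|h\tau|^{-1}\big)^{d-1}\le C.$$

In (17), bound each indicator by the event that $x_i$ lies in patch $v$. Given $V$ and the other sites, this event has probability at most $C/k$. The other sites, including their signs, are independent of $V$. Lemma 8, applied to all patches together for each $i$, proves (a). The bound (18) is $c\bar\kappa m^{-4}\ge c\bar\kappa n^{-4/5}$. ∎

## 6. Conclusion

This paper determined the minimax simple regret of learning recommendations from loss-agnostic private logs, for convex Lipschitz losses in every fixed dimension and up to logarithmic factors. The optimal release adapts its cells to a privately learned convex potential. Its two extreme scales match the two hard instances, which explains the separate exponent in dimension four. The constants depend on $d$, and the candidate scan can take time exponential in $n$. Whether the same rate is attainable in polynomial time remains open.
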